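\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Cond}{Cond}
\newcommand{\R}{\mathbb R}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\hH}{\widehat H}

\title{Short Proofs of the Reconstruction and Convergence Bounds\\
for Federated t-SNE and UMAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated t-SNE and UMAP visualize data held by several clients by learning
common landmarks and completing the pairwise matrix with the Nystr\"om method.
Qiao, Ma, and Fan bound the reconstruction error by combining a Nystr\"om
perturbation inequality, singular value estimates, and chi-square
concentration. We prove their theorem in a few lines from one matrix identity
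and a trace bound. The conclusion is stronger: it is deterministic, has smaller
constants, and needs no condition number, discrepancy, or noise term. We also
reduce their convergence analysis to a scalar recursion. This proves their
convergence inequality when there is one local step or the heterogeneity
parameter is zero. In the remaining cases that inequality is false as printed,
and we replace it by a bound whose order is optimal under the same smoothness
and heterogeneity assumptions.
\end{abstract}

\section{Introduction}

The visualization methods t-SNE \citep{tsne} and UMAP \citep{umap} take as input
the distances or similarities between data points. When the points belong to
clients who cannot pool them, most of these numbers are unavailable.
\citet{qmf}, abbreviated QMF below, address this with federated distribution
learning (FedDL). The clients jointly fit a small set of landmarks and report how
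their own points relate to them. The server then fills in the missing entries.

The main guarantee for this method is the reconstruction error bound for noisy
data, QMF's Theorem~3, together with its counterpart for noisy landmarks, their
Theorem~5. Its proof splits the error into a noise part and an approximation
part. The first is controlled by a kernel perturbation lemma, a chi-square tail
bound, and a union bound. The second is controlled by inequalities of
\citet{dm}, followed by separate computations for the two norms. The fitting of
the landmarks is covered by QMF's Theorem~1, whose proof passes through nested
sums of squared client drifts.

Our observation is that the error need not be split. The true kernel matrix and
its estimate are both positive semi-definite (PSD), and the trace of each is at
most the number of data points. This already implies the reconstruction theorem.
Our contributions are the following.
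\begin{itemize}
\item We prove QMF's Theorems~3 and~5 in a stronger form, using only elementary
linear algebra (Theorems~\ref{thm:main} and~\ref{thm:grad}). The whole argument
is Appendix~\ref{app:main}.
\item We give a short convergence proof for all step sizes up to $1/L$ and any
number of local steps (Theorem~\ref{thm:conv}). It yields QMF's bound whenever
the denominator of that bound is positive, and corrects it otherwise.
\item We show that the same linear algebra gives an error bound which, unlike
the original, is small when the landmarks fit the data and the truncation and
noise are small (Theorem~\ref{thm:disc}).
\end{itemize}
We do not revisit the two differential privacy theorems of QMF.

\section{Related work}

\paragraph{Nystr\"om approximation}
\citet{ws} applied the method to kernel matrices, and \citet{dm} analyzed it for
random columns. It is classical that the approximation is a projection in feature
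space and that its residual, a Schur complement, is PSD; see \citet{gittens} and
\citet[Proposition~A.2]{tropp}. The factor $\sqrt2$ in the Frobenius bound for a
difference of PSD matrices appears, for example, in \citet[Lemma~1]{hallgren}.
Building on \citet{gs}, \citet{hg} optimize landmarks through a squared-kernel
discrepancy that dominates the untruncated Nystr\"om error.
Theorem~\ref{thm:disc} is a variant of their inequality that allows truncation
and noise.

\paragraph{Local gradient descent}
Following the virtual average of the local iterates is standard \citep{stich}.
\citet[Lemma~8]{wps} control the drift in the convex stochastic case by comparing
two clients through the gradient of the global objective. We borrow this
comparison and apply it to unsquared distances, without convexity. \citet{qin}
show, under different assumptions, that large local steps can prevent convergence
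on nonconvex problems.

\paragraph{Discussion}
The tools above are known, and we reprove the parts we use. What this paper adds
is that they make most of QMF's derivations unnecessary. We keep one standard step
from their convergence proof, the descent inequality for the averaged iterate.
We know of no other proof of their theorems.

\section{Federated Distribution Learning}

\subsection{Framework}
Client $p\in\{1,\dots,P\}$ holds $X_p\in\R^{m\times n_p}$, with one point per
column. The full data matrix is $X=[X_1,\dots,X_P]\in\R^{m\times n_x}$, and the
landmarks are $Y\in\R^{m\times n_y}$. Fix $\gamma>0$. For matrices $U,V$ with
columns $u_i,v_j$, let $(K_{U,V})_{ij}=\exp(-\gamma\|u_i-v_j\|^2)$. Every
$K_{U,U}$ is PSD with unit diagonal.

The quantity $\MMD(U,V)$ is the mean off-diagonal entry of $K_{U,U}$, plus that
of $K_{V,V}$, minus twice the mean entry of $K_{U,V}$ \citep{gretton}. It lies in
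$[-2,2]$. FedDL minimizes
\[
F(Y)=\sum_{p=1}^P\omega_pf_p(Y),\qquad f_p(Y)=\MMD(X_p,Y),
\]
where the weights are nonnegative and sum to one, for instance
$\omega_p=n_p/n_x$.

\subsection{Optimization}
In round $s=1,\dots,S$, each client starts from $Y_p^{s,0}=Y^{s-1}$ and takes $Q$
gradient steps, after which the server averages:
\begin{equation}\label{eq:alg}
Y_p^{s,t}=Y_p^{s,t-1}-\eta\nabla f_p(Y_p^{s,t-1}),\qquad
Y^{s,t}=\sum_p\omega_pY_p^{s,t},\qquad Y^s=Y^{s,Q}.
\end{equation}
As in QMF's proof, the average uses the same weights as $F$.

\subsection{Convergence analysis}
Suppose that $\nabla f_p$ is $L_p$-Lipschitz and that
$\|\nabla f_p-\nabla f_q\|_F\le\zeta$ everywhere, for all $p,q$. Put
\[
L=\sum_p\omega_pL_p,\quad
\rho_L=\frac{\sum_p\omega_pL_p^2}{L^2},\quad
\theta=\eta L,\quad
\beta=1-3\theta^2(Q-1)^2\Big(\rho_L+\frac{\max_pL_p^2}{L^2}\Big).
\]

\begin{thm}[Convergence for any number of local steps]\label{thm:conv}
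For any functions $f_p$ satisfying these two assumptions and any $0<\eta\le1/L$,
the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:conv}
\frac1{SQ}\sum_{s=1}^S\sum_{t=1}^Q\|Y^{s,t}-Y^{s,t-1}\|_F^2
\le\frac{4\eta}{SQ}\big[F(Y^0)-F(Y^S)\big]+\mathcal E,
\end{equation}
where
$\mathcal E=\frac{16\eta^2\zeta^2}{Q}\sum_{t=0}^{Q-1}\big((1+\theta)^t-1\big)^2$.
If $\beta>0$, then
\begin{equation}\label{eq:res}
\mathcal E\le\frac{12\,\theta^4\rho_L\zeta^2(Q+1)(2Q+1)}{L^2\beta}.
\end{equation}
\end{thm}

Appendix~\ref{app:conv} contains the proof. QMF's Theorem~1 is \eqref{eq:conv} at
$\theta=1$, with the right side of \eqref{eq:res} in place of $\mathcal E$. It
follows from Theorem~\ref{thm:conv} when $Q=1$ or $\zeta=0$, since then
$\mathcal E=0$.

For $Q\ge2$ and $\zeta>0$, the printed statement is false. Indeed, $\rho_L\ge1$
and $\max_pL_p\ge L$ give $\beta\le-5$, so its last term is a negative constant.
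Since $F$ is bounded, its right side is negative for large $S$, while its left
side is a mean of squares. Theorem~\ref{thm:conv} offers two repairs. One may
shrink the step until $\beta>0$ and keep the original form \eqref{eq:res}. Or one
may keep $\eta=1/L$ and use $\mathcal E\le\frac{16}{3}\,4^Q\zeta^2/(QL^2)$. The two
assumptions do not allow a better order.

\begin{prop}[Sharpness at step size $1/L$]\label{prop:sharp}
For every $Q\ge3$ there are functions $f_1,f_2:\R\to\R$, bounded below and
satisfying the two assumptions with $\zeta>0$, such that for $\eta=1/L$ and
$Y^0=0$ every round ends at $Y^0$ and the left side of \eqref{eq:conv} equals
$4^Q\zeta^2/(512\,QL^2)$.
\end{prop}

These functions, constructed in Appendix~\ref{app:sharp}, are not MMD objectives.
The proposition concerns what smoothness and bounded heterogeneity alone imply.

\section{Reconstruction with perturbed FedDL}

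\subsection{Data perturbation}
The clients replace $X$ by $\tX=X+E$, where $E$ has independent
$\mathcal N(0,\sigma^2)$ entries. For $1\le k\le n_y$, the server estimates
$K_{X,X}$ by
\[
\hH_{\tX,\tX|Y}=BW_k^\dagger B^T,\qquad B=K_{\tX,Y},\qquad W=K_{Y,Y}.
\]
Here $W_k$ keeps the $k$ leading terms of an eigendecomposition of $W$, and
$\dagger$ is the Moore--Penrose inverse. To state QMF's bounds, let $N=n_x+n_y$,
$K_a=K_{[Y,\tX],[Y,\tX]}$, and
\[
\Gamma(\tX,Y)=\Cond(K_a)\Big(\frac{|\MMD(\tX,Y)|}{N}+1\Big),\qquad
R=\sqrt2\,n_x\gamma\big[\sigma^2\xi_m^2+\sqrt2\,\|D_{X,X}\|_\infty\sigma\xi_m\big].
\]
The condition number of a singular matrix is $+\infty$, $\|D_{X,X}\|_\infty$ is
the largest distance between two data points, and
$\xi_m=(m+\sqrt{2m\tau}+2\tau)^{1/2}$ for a parameter $\tau>0$.

\begin{thm}[Main theorem: reconstruction from noisy data]\label{thm:main}
For all $X,\tX\in\R^{m\times n_x}$ and $Y\in\R^{m\times n_y}$,
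\begin{equation}\label{eq:strong}
\|\hH_{\tX,\tX|Y}-K_{X,X}\|_2\le n_x,\qquad
\|\hH_{\tX,\tX|Y}-K_{X,X}\|_F\le\sqrt2\,n_x.
\end{equation}
In particular, for every realization of the noise,
\begin{align}
\|\hH_{\tX,\tX|Y}-K_{X,X}\|_2&\le\Gamma(\tX,Y)+2n_x+R,\label{eq:spec}\\
\|\hH_{\tX,\tX|Y}-K_{X,X}\|_F&\le\sqrt{N-k}\;\Gamma(\tX,Y)
+2k^{1/4}n_x\sqrt{1+n_y/n_x}+R.\label{eq:frob}
\end{align}
\end{thm}

QMF's Theorem~3 asserts \eqref{eq:spec} and \eqref{eq:frob} with probability at
least $1-n_x(n_x-1)e^{-\tau}$. Their statement also uses the symbol $\hH$ for the
$N\times N$ matrix $CW_k^\dagger C^T$, where $C=K_{[Y,\tX],Y}$. The part of that
matrix which estimates $K_{X,X}$ is its lower right block, our
$\hH_{\tX,\tX|Y}$. The bounds remain true if the landmark rows and columns are
kept, so nothing depends on this reading.

\begin{prop}[Augmented matrices]\label{prop:aug}
Let $G=K_{[Y,Z],[Y,Z]}$ with $Z=X$ or $Z=\tX$. Then \eqref{eq:spec} and
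\eqref{eq:frob} hold with $CW_k^\dagger C^T-G$ inside the norms, even without the
term $R$.
\end{prop}

\subsection{Variable and gradient perturbation}
If the noise is added during training, the data stay clean and the server obtains
noisy landmarks $\tY$. The following is QMF's Theorem~5.

\begin{thm}[Reconstruction from noisy landmarks]\label{thm:grad}
For all $X$ and $\tY$,
\begin{align*}
\|\hH_{X,X|\tY}-K_{X,X}\|_2&\le\Gamma(X,\tY)+2n_x,\\
\|\hH_{X,X|\tY}-K_{X,X}\|_F&\le\sqrt{N-k}\;\Gamma(X,\tY)
+2k^{1/4}n_x\sqrt{1+n_y/n_x}.
\end{align*}
\end{thm}

\subsection{The effect of the landmarks}
The short proof also shows the limits of these theorems. Since
$\|K_{X,X}\|_F\le n_x$, the zero matrix satisfies the same bounds as the
estimate, so they do not certify that fitting $Y$ helps. For that purpose, define
$d\ge0$ by
\[
d^2=\frac{\|K_{\tX,\tX}\|_F^2}{n_x^2}-\frac{2\|K_{\tX,Y}\|_F^2}{n_xn_y}
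+\frac{\|K_{Y,Y}\|_F^2}{n_y^2}.
\]
This is the MMD expression with $2\gamma$ in place of $\gamma$ and with the
diagonal entries included.

\begin{thm}[Reconstruction error and discrepancy]\label{thm:disc}
For all $X$, $\tX$, and $Y$,
\[
\frac{\|\hH_{\tX,\tX|Y}-K_{X,X}\|_F}{n_x}
\le d+\frac{\|W-W_k\|_F}{n_y}+\sqrt{\frac{2\gamma}{n_x}}\,\|\tX-X\|_F.
\]
\end{thm}

The three terms measure the fit of the landmarks, the rank truncation, and the
noise. No other result in this paper depends on this one.

\section{Conclusion}
The reconstruction theorems for federated t-SNE and UMAP follow from positivity
and a trace bound. The convergence theorem, once its negative denominator is dealt
with, follows from one recursion for the diameter of the local iterates. Like
QMF's, our reconstruction results concern kernel matrices. They do not cover
distance matrices, which are not PSD in general.

\appendix

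\section{Proof of Theorems \ref{thm:main} and \ref{thm:grad}}\label{app:main}

\begin{proof}
Write $M=W_k^\dagger$, $\hH=BMB^T$, and $K=K_{X,X}$. In an eigenbasis of $W$ one
sees that $M\succeq0$ and $MWM=M$. Hence $\hH\succeq0$, and
\begin{equation}\label{eq:schur}
K_{\tX,\tX}-\hH=
\begin{bmatrix}-BM&I\end{bmatrix}
\begin{bmatrix}W&B^T\\B&K_{\tX,\tX}\end{bmatrix}
\begin{bmatrix}-MB^T\\I\end{bmatrix}\succeq0,
\end{equation}
because the middle factor is the kernel matrix $K_a$. Thus
$\tr\hH\le\tr K_{\tX,\tX}=n_x=\tr K$. The spectral and Frobenius norms of a PSD
matrix are at most its trace, and $\tr(\hH K)\ge0$ since both factors are PSD.
Therefore
\[
-n_xI\preceq-K\preceq\hH-K\preceq\hH\preceq n_xI,\qquad
\|\hH-K\|_F^2\le\|\hH\|_F^2+\|K\|_F^2\le2n_x^2.
\]
This is \eqref{eq:strong}. The right sides of \eqref{eq:spec} and
\eqref{eq:frob} are at least $2n_x$, so Theorem~\ref{thm:main} follows. Applying
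\eqref{eq:strong} with $\tX=X$ and $Y=\tY$ gives Theorem~\ref{thm:grad} in the
same way.
\end{proof}

\section{Proof of Proposition \ref{prop:aug}}

\begin{proof}
We may assume that $K_a$ is nonsingular. Write $\Gamma=\Gamma(\tX,Y)$,
$M=W_k^\dagger$, and $H_a=CMC^T$. The unit diagonal forces
$\lambda_{\min}(K_a)\le1$, so $\|K_a\|_2\le\Cond(K_a)\le\Gamma$. Identity
\eqref{eq:schur}, with $[Y,\tX]$ in place of $\tX$, then gives
\[
0\preceq H_a\preceq K_a\preceq\Gamma I.
\]

Factor $G=[U,V]^T[U,V]$, where $U$ has $n_y$ columns. As $W$ is a principal
submatrix of $K_a$,
\[
\|G\|_2=\|UU^T+VV^T\|_2\le\|W\|_2+\|K_{Z,Z}\|_2\le\Gamma+n_x.
\]
Both $H_a$ and $G$ are PSD, so $\|H_a-G\|_2\le\Gamma+n_x$.

For $w$ in the $k$-dimensional range of $W_k$, we have
$H_a\binom w0=CMWw=Cw=K_a\binom w0$. So $K_a-H_a$ has rank at most $N-k$ and
spectral norm at most $\Gamma$. The matrix $K_a-G$ vanishes on the landmark block,
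and its other $N^2-n_y^2\le2n_xN$ entries lie in $[-1,1]$. Hence
\[
\|H_a-G\|_F\le\|H_a-K_a\|_F+\|K_a-G\|_F
\le\sqrt{N-k}\;\Gamma+\sqrt2\,n_x\sqrt{1+n_y/n_x}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:disc}}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}. Factor $K_a=[U,V]^T[U,V]$, so that
$W=U^TU$, $B=V^TU$, and $K_{\tX,\tX}=V^TV$. Expanding the square shows that
$\|VV^T/n_x-UU^T/n_y\|_F=d$. Since $MWM=M$, the matrix $\Pi=I-UMU^T$ is an
orthogonal projection. It satisfies $V^T\Pi V=K_{\tX,\tX}-\hH$ and
$U^T\Pi U=W-W_k$. Using $\|A^TA\|_F=\|AA^T\|_F$ for $A=\Pi V$ and $A=\Pi U$, we get
\[
\frac{\|K_{\tX,\tX}-\hH\|_F}{n_x}=\frac{\|\Pi VV^T\Pi\|_F}{n_x}
\le d+\frac{\|\Pi UU^T\Pi\|_F}{n_y}=d+\frac{\|W-W_k\|_F}{n_y}.
\]
The derivative of $r\mapsto e^{-\gamma r^2}$ is at most
$\sqrt{2\gamma/e}\le\sqrt\gamma$ in absolute value. If $e_i$ are the columns of
$\tX-X$, it follows that
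\[
\|K_{\tX,\tX}-K_{X,X}\|_F^2\le\gamma\sum_{i,j}\|e_i-e_j\|^2
\le2\gamma n_x\|\tX-X\|_F^2.
\]
The triangle inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\begin{proof}
All norms are Frobenius norms. Fix a round $s$ and let
$D_t=\max_{p,q}\|Y_p^{s,t}-Y_q^{s,t}\|$. The gradient $\nabla F$ is
$L$-Lipschitz and lies within $\zeta$ of each $\nabla f_p$, so
$\|\nabla f_p(U)-\nabla f_q(V)\|\le L\|U-V\|+2\zeta$ for all $U,V$. Thus
$D_t\le(1+\theta)D_{t-1}+2\eta\zeta$, and $D_0=0$ gives
\begin{equation}\label{eq:diam}
LD_t\le2\zeta\big((1+\theta)^t-1\big).
\end{equation}
Put $\Delta=Y^{s,t}-Y^{s,t-1}$. By \eqref{eq:alg},
$\nabla F(Y^{s,t-1})=-\Delta/\eta+r$, where
\[
r=\sum_p\omega_p\big[\nabla f_p(Y^{s,t-1})-\nabla f_p(Y_p^{s,t-1})\big].
\]
The average is within $D_{t-1}$ of every local iterate, so $\|r\|\le LD_{t-1}$.
Smoothness of $F$, the bound $L\le1/\eta$, and
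$\langle r,\Delta\rangle\le\eta\|r\|^2+\|\Delta\|^2/(4\eta)$ yield
\[
F(Y^{s,t})-F(Y^{s,t-1})
\le-\frac{\|\Delta\|^2}{\eta}+\langle r,\Delta\rangle+\frac L2\|\Delta\|^2
\le-\frac{\|\Delta\|^2}{4\eta}+\eta(LD_{t-1})^2.
\]
Insert \eqref{eq:diam}, sum over $t$ and $s$, and multiply by $4\eta/(SQ)$. This
proves \eqref{eq:conv}.

If $\beta>0$, then $\theta(Q-1)\le1$, because $\rho_L\ge1$. Hence
$(1+\theta)^t-1\le e^{\theta t}-1\le2\theta t$ for $t<Q$, and
\[
\mathcal E\le\frac{64\,\theta^4\zeta^2}{L^2}\cdot\frac{(Q-1)(2Q-1)}6.
\]
This implies \eqref{eq:res}, since $64/6<12$ and $\beta\le1\le\rho_L$.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Let $h=2^{Q-3}$. Define sequences $(a_t)_{t=0}^Q$ and $(b_t)_{t=0}^Q$, both
starting at $0$, by their $Q$ increments:
\[
a:\ 1,2,\dots,2^{Q-3},\ 2h,\ 0;\qquad\qquad b:\ 1,2,\dots,2^{Q-3},\ h,\ h,
\]
where the first $Q-2$ increments are the successive powers of two. For
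$0\le t<Q$ set $T(a_t)=a_{t+1}-1$ and $T(-b_t)=1-b_{t+1}$; both rules give
$T(0)=0$. Extend $T$ linearly between these points and by constants beyond them.
Each interior slope is a ratio of consecutive increments, so all slopes lie in
$[0,2]$.

Define $f_1'(y)=y-T(y)-1$ and $f_2'(y)=y-T(y)+1$, with weights $1/2$. Both
functions are bounded below because $T$ is bounded. The assumptions hold with
$L_1=L_2=L=1$ and $\zeta=2$. With $\eta=1$ and starting point $0$, the two clients
follow $a_t$ and $-b_t$. Their average is $0$ for $t\le Q-2$, is $h/2$ at
$t=Q-1$, and is $0$ at $t=Q$. All rounds are therefore identical, and the left
side of \eqref{eq:conv} is $h^2/(2Q)=4^Q\zeta^2/(512\,QL^2)$.
\end{proof}

\end{document}
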